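# Scaling law for neural quantum states of all-to-all Ising magnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural quantum states improve as neurons are added, but little is known rigorously about the best possible rate. We study this rate for $n$ spins with all-to-all Ising couplings of root-mean-square size $O(1/n)$ at each site, in bounded fields whose transverse part is bounded away from zero. We bound the optimal energy error of a feed-forward network with $k$ nonlinearities from above and below by tails of the squared eigenvalues of the coupling matrix. The bounds hold for $k\le n^{1-\delta}$, up to an inverse power of $n$, and need no gap or symmetry. Depth and activations are arbitrary, provided the network acts in the Ising basis and its input weights have $O(\log n)$ bits. For normalized couplings decaying as $r^{-\alpha}$ in $d$ dimensions, with $0<\alpha<d/2$, the optimal error is of order $k^{-(1-2\alpha/d)}$ for $k$ up to a small power of $n$. This holds in every phase and at critical points. Finite-range spin Hamiltonians show a threshold instead: $o(n/\log n)$ neurons cannot improve on the product-state energy density, while $(2+\epsilon)n$ neurons come within $\epsilon$ of the exact one.

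---

***Introduction.*** The basic question about a variational ansatz is how much accuracy a given size can buy. For matrix product states, the answer is governed by the discarded tail of the Schmidt spectrum [1]. For neural quantum states (NQS) [2], scaling laws have been investigated numerically [3] and for training in the lazy regime [4]. Such laws concern a particular architecture and optimizer. They leave open whether a different network of the same size could do much better.

Paul [5] obtained a constraint that is independent of architecture. A feed-forward network with $k$ scalar nonlinearities sees the spins through at most $k+1$ affine features. Under analyticity assumptions, its entanglement entropy is therefore $O(k\log n)$. That work asked for constraints in terms of other quantities, for a relaxation of analyticity, and whether $O(1)$ nonlinearities can capture quantum critical states.

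Later results treat the entangling power of polynomial decoders [6], the capacity of autoregressive models [7], and representability in terms of Walsh spectra [8,9]. Very small networks are also known to describe permutation-symmetric and long-range Ising models well [10]. To our knowledge, none of these works determines the optimal energy error as a function of $k$.

In this Letter we do so for all-to-all transverse-field Ising models, up to constant factors whenever the spectral tail of the couplings decays as a power. The role of the Schmidt spectrum is played by the spectrum of the *interaction*: roughly, each neuron pays for one eigenmode of the coupling matrix. The upper bound is attained by a low-rank Jastrow factor. The lower bound applies to any depth and any activations, assuming finite-precision input weights. The couplings may be disordered or frustrated, and the system may be critical.

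The key idea is that a low-energy wavefunction must respond to the flip of one spin through a specific linear function of all the others. A network can compute this response only from its features. Its energy error is therefore at least the variance of the response that the features leave unexplained. An entropy argument shows that $k$ features explain only $O(k)$ modes, even though together they carry $k\log n$ bits.

Beyond the main theorem, we show that finite-range Hamiltonians behave differently. Their optimal energy density passes from the mean-field value to the exact value between $k\sim n/\log n$ and $k\approx2n$.

***Setup.*** We use the network model of Ref. [5]. The amplitude $\Psi(s)$ of a $Z$-basis configuration $s\in\{\pm1\}^n$ is computed on a directed acyclic graph. Each node applies its own scalar function, possibly complex valued, to an affine combination of the spins and of earlier nodes. The output is one further affine combination.

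Fix an integer $p\ge3$. Let $\mathcal N_k$ be the set of states computed with at most $k$ nodes, where every weight multiplying an input spin is a multiple of $n^{-p}$ of modulus at most $n^p$. All other weights and all activations are unrestricted. By induction along the graph (the feature reduction of Ref. [5]),

$$\Psi(s)=\mathcal G(Ws),\tag{1}$$

where $W$ is an integer matrix with $k+1$ rows and entries bounded by $n^{2p}$. For any set $A$ of spins, the partial sum $T_A=W_As_A$ then takes at most $e^R$ values, with $R=O(k\log n)$.

Some limit on precision is necessary, since one neuron with weights $2^{-i}$ and an arbitrary activation represents every state. The limit is harmless for ordinary networks. For example, suppose $\log\Psi$ is a tanh or ReLU network of fixed depth, with polynomially bounded size and weights. For a suitable $p$, rounding its input weights changes the energy by $O(1/n)$.

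We consider the Hamiltonians

$$H=-\sum_ih_iX_i-\sum_ib_iZ_i-\frac12\sum_{i,j}J_{ij}Z_iZ_j,\tag{2}$$

where $J$ is real symmetric with zero diagonal. We assume that for a constant $M\ge1$ and all $i$,

$$M^{-1}\le h_i\le M,\qquad |b_i|\le M,\qquad \sum_jJ_{ij}^2\le M^2/n.\tag{3}$$

This includes all couplings with $|J_{ij}|\le M/n$. Let $E_0$ be the ground energy, and define

$$\varepsilon_k=\inf_{\Psi\in\mathcal N_k}\frac{\langle\Psi|H|\Psi\rangle}{\langle\Psi|\Psi\rangle}-E_0 .$$

This is the error in the total energy, not the energy per spin.

***Scaling law.*** For a matrix $F$ with singular values $\lambda_1\ge\lambda_2\ge\cdots$, define the tail and a smoothed tail

$$\tau_F(k)=\sum_{a>k}\lambda_a^2,\qquad \tau^*_F(k)=\sum_{j\ge1}e^{-c_*j}\,\tau_F\!\left(\frac{k}{2j^2}\right).$$

By the Eckart–Young theorem, $\tau_F(k)$ is the squared Frobenius distance from $F$ to the matrices of rank at most $k$. If $\tau_F$ decays as a power of $k$, then $\tau_F^*$ decays with the same power.

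**Theorem 1.** *(Scaling law)* Fix $M$, $p$ and $0<\delta\le1$. There are constants $c,c_*,C>0$ such that every Hamiltonian (2) obeying (3) satisfies

$$\varepsilon_k\ \ge\ c\,\tau_J(Ck)-Cn^{-\delta/32}\qquad(1\le k\le n^{1-\delta}),\tag{4}$$

$$\varepsilon_{k+2}\ \le\ C\,\tau^*_J(k)+Cn^{-1/32}\qquad(k\ge0).\tag{5}$$

The network in (5) consists of at most $k$ squares in a single layer, one ReLU and one exponential.

The proof is in the Supplemental Material, and we outline it here. Around an optimal product state, $H$ takes the form

$$H\approx E_{\rm sw}+2\sum_i\omega_iD_i^\dagger D_i,\qquad D_i=a_i-\sum_jK_{ij}\zeta_j .$$

Here $E_{\rm sw}$ is the spin-wave energy, $a_i$ removes an excitation at site $i$, and $\zeta_j$ is the standardized value of $Z_j$. The matrix $K$ solves a Riccati equation and inherits its spectral tail from $J$.

A Jastrow factor built from the leading $k$ eigenvectors of $K$ is almost annihilated by the $D_i$. This gives (5). Conversely, for any state of the form (1), the function $a_i\Psi$ depends only on $Ws$ and $s_i$. Hence

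$$\|D_i\Psi\|^2\ \ge\ \mathbb E\,\mathrm{Var}\big[(K\zeta)_i\,\big|\,Ws,\,s_i\big].$$

We show that these variances sum to at least a constant times $\tau_K(Ck)$, up to a small error. This gives (4).

Without a gap, a low-energy state need not be close to any single product state. We handle this by weakly localizing $O(1)$ collective coordinates. Doing so costs a vanishing energy and adds only $O(1)$ features.

***Examples.*** Place the spins at the points $r_i$ of a regular grid in $[0,1]^d$. Let $J_{ij}=n^{-1}|r_i-r_j|^{-\alpha}$ for $i\ne j$.

**Corollary.** *(Power-law interactions)* Let $0<\alpha<d/2$, and let the fields obey (3). There is a $\gamma>0$ such that, for large $n$ and $3\le k\le n^\gamma$,

$$c\,k^{-(1-2\alpha/d)}\ \le\ \varepsilon_k\ \le\ C\,k^{-(1-2\alpha/d)}.$$

The exponent is the same in the paramagnet, in the ferromagnet and at the critical point. No choice of depth or activation within $\mathcal N_k$ improves it.

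Theorem 1 also answers, for the class (3) and at the level of energies, when $O(1)$ nonlinearities suffice. Every fixed error can be reached with an $n$-independent number of neurons if and only if $\limsup_{n}\tau_J(k)\to0$ as $k\to\infty$. Criticality plays no role in this criterion.

Entanglement does not detect this obstruction. Take independent random signs $J_{ij}=\pm1/n$, with $h_i=1$ and $b_i=0$. With high probability $\|J\|=O(n^{-1/2})$, so $\tau_J(k)\to1$ for $k=o(n)$. The error thus stays above a positive constant for all $k\le n^{1-\delta}$. Yet by Eq. (S9) below, the ground state has on average $O(1)$ spins pointing against the field. By subadditivity its entropy is $O(\log n)$ across every cut, which the entanglement bound permits already at $k=O(1)$.

***Finite-range interactions.*** Now let $H=\sum_vH_v$ act on a cubic box of $n$ spins in $\mathbb Z^d$. Each $H_v$ is an arbitrary Hermitian operator of norm at most one, supported within a fixed distance of the site $v$. Let $E_{\rm prod}$ be the lowest energy of a product state.

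**Theorem 2.** *(Threshold)*

(a) Every state in $\mathcal N_k$, $k\ge1$, has energy at least $E_{\rm prod}-Cn\,(k\log n/n)^{1/3}$.

(b) Let $\sigma$ be a real activation that is $C^2$ near a point where $\sigma''\neq0$. For every $\epsilon>0$ and all large $n$, some state in $\mathcal N_k$ with $k\le(2+\epsilon)n$ has energy at most $E_0+\epsilon n$. All of its nodes use $\sigma$, except two that form the final complex exponential. Its depth and weights have bounds that depend on $\epsilon$ but not on $n$.

Part (a) shows that $O(1)$ nonlinearities cannot capture any finite-range ground state, critical or not, whose energy density lies below the mean-field value. Part (b) shows that, in the thermodynamic limit, the number of neurons per spin need not grow with the accuracy.

***Outlook.*** We have related the optimal accuracy of NQS for all-to-all Ising magnets to the spectrum of their couplings. The results concern what networks can represent, not what training finds. They are also asymptotic: we have not optimized the exponent $1/32$, and Theorem 2(b) requires very large systems.

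Several questions remain. Power laws with $\alpha\ge d/2$ fall outside both theorems, and Theorem 2 leaves a logarithmic gap. At a critical point a small energy error need not imply a large fidelity, so a scaling law for fidelity needs further work. It would also be interesting to know whether the same spectrum controls real-time dynamics.

---

# Supplemental Material

## I. Overview

**Spin-wave identity.** In §II we write $H$ as a sum of squares plus a remainder, following Bogoliubov's method. For rigorous treatments of Bose gases, see Refs. [11,12].

**Construction of the network.** In §III we build the trial state.

**Localization lemma.** In §IV we show that the sum of squares controls every low-energy state. We use the standard IMS localization formula, and a cutoff in the number of excitations as in Ref. [12].

**Feature variance lemma.** In §V we bound the sum of squares from below for states with few features. The entropy argument is a multiscale variant of pinning [13].

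**Proofs of the theorems.** In §VI we prove Theorem 1 and its corollary, and in §VII we prove Theorem 2. Auxiliary inequalities are collected in §VIII.

In §§II–VI, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $M,p,\delta$. We assume $n$ is large, since smaller $n$ are covered by enlarging $C$. For a vector of operators $O_i$ we write $\|O\psi\|^2=\sum_i\|O_i\psi\|^2$.

For $m\in(-1,1)^n$, let $\phi_m=\bigotimes_i|0\rangle_i$ be the product state with positive amplitudes and $\langle Z_i\rangle=m_i$. Put

$$x_i=\sqrt{1-m_i^2},\qquad \mu_i=m_i/x_i,\qquad \xi_i=Z_i-m_i,\qquad \zeta_i=\xi_i/x_i .$$

Define $|1\rangle_i=\zeta_i|0\rangle_i$, $a_i=|0\rangle\langle1|_i$, $N_i=a_i^\dagger a_i$ and $N=\sum_iN_i$. Then

$$\zeta_i^2=1-2\mu_i\zeta_i,\qquad \zeta_i=a_i+a_i^\dagger-2\mu_iN_i.\tag{S1}$$

We write $\mathcal E(m)=\langle\phi_m|H|\phi_m\rangle$ and $x=\mathrm{diag}(x_i)$.

## II. Spin-wave identity

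**Lemma 1.** Let $H$ obey (2) and (3), up to an additive constant. Let $m$ minimize $\mathcal E$, and put $\omega_i=h_i/x_i$. Then $x_i\gtrsim1$ and

$$H=\mathcal E(m)+2\sum_i\omega_iN_i-\tfrac12\xi^TJ\xi.\tag{S2}$$

There is a real symmetric matrix $K\preceq\frac12$, with rows of norm $\lesssim n^{-1/2}$ and $|K_{ii}|\lesssim1/n$, such that

$$H=E_{\rm sw}+\mathcal D+V,\qquad \mathcal D=2\sum_i\omega_iD_i^\dagger D_i,\qquad D_i=a_i-(K\zeta)_i .$$

Here $0\le\mathcal E(m)-E_{\rm sw}\lesssim1$, $\ \mathcal D\lesssim N+1$ and $\pm V\lesssim n^{-1/2}(N+1)^2$. Moreover, for integers $k\ge0$,

$$\tau_J(2k)\lesssim\tau_K(k)\lesssim\tau_J^*(k).$$

*Proof.* **Step 1.** Up to a constant, $\mathcal E=-\sum_ih_ix_i-b\cdot m-\frac12m^TJm$. Its slope diverges at $m_i=\pm1$, so the minimum is interior. Stationarity gives $h_i\mu_i=b_i+(Jm)_i$. The right side is at most $2M$ in modulus, so $x_i\gtrsim1$.

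We have $-h_i(X_i+\mu_iZ_i)=\omega_i(2N_i-1)$. Substituting this into $H$, the terms linear in $\xi$ cancel by stationarity. This proves (S2).

**Step 2.** Put $\Omega=\mathrm{diag}(\omega_i)$ and $\tilde J=xJx$. The Hessian of $\mathcal E$ is positive semidefinite at $m$, which means $\Omega\succeq\tilde J$. Define

$$G=\Omega^{-1/2}\big[\Omega^{1/2}(\Omega-\tilde J)\Omega^{1/2}\big]^{1/2}\Omega^{-1/2},\qquad K=\tfrac12(1-G).$$

Then $G\succeq0$, $\|G\|\lesssim1$ and $G\Omega G=\Omega-\tilde J$. Equivalently,

$$\Omega K+K\Omega G=\Omega K+K\Omega-2K\Omega K=\tfrac12\tilde J.\tag{S3}$$

The matrix $\Omega G$ is conjugate, through $\Omega^{1/2}$, to a positive semidefinite matrix. Thus $\|(t+\Omega G)^{-j}\|\lesssim t^{-j}$, uniformly in $t>0$ and $j\ge1$.

Row $i$ of (S3) reads $K_i=\frac12\tilde J_i(\omega_i+\Omega G)^{-1}$, so $\|K_i\|\lesssim n^{-1/2}$. The diagonal of (S3) gives $\omega_iK_{ii}=(K\Omega K)_{ii}\in[0,C/n]$.

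Replacing $K$ on the left of (S3) by its best rank-$k$ approximation, with $G$ fixed, shows that $\tau_J(2k)\lesssim\tau_K(k)$. For the other direction, let $\bar\omega=\max_i\omega_i$ and expand the resolvent:

$$K=\tfrac12\sum_{j\ge1}(\bar\omega-\Omega)^{j-1}\,xJx\,(\bar\omega+\Omega G)^{-j}.$$

In the $j$th term, replace $J$ by its best approximation of rank $\lfloor k/2j^2\rfloor$. The resulting matrix has rank at most $k$. Its Frobenius distance from $K$ is $\lesssim\sum_je^{-c_*j}\tau_J(k/2j^2)^{1/2}$, for some $c_*>0$ depending only on $M$. Cauchy–Schwarz gives $\tau_K\lesssim\tau_J^*$.

**Step 3.** By (S1), $a_i^\dagger\zeta_j+\zeta_ja_i$ equals $(\zeta_i+2\mu_iN_i)\zeta_j$ for $j\ne i$, and $2N_i$ for $j=i$. Expanding $\mathcal D$ and using (S1)–(S3) gives $H=E_{\rm sw}+\mathcal D+V$, with $E_{\rm sw}=\mathcal E(m)-2\,\mathrm{tr}\,\Omega K$ and

$$V=4\sum_i\omega_iK_{ii}(\mu_i\zeta_i+N_i)+4\sum_i\omega_i\mu_iN_i\sum_{j\ne i}K_{ij}\zeta_j .$$

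By (S8), $\pm w\cdot\zeta\lesssim\|w\|(N+1)$ for real vectors $w$. The first sum in $V$ is therefore bounded by $Cn^{-1/2}(N+1)$. The projector $N_i$ commutes with $N$ and with $\zeta_j$ for $j\neq i$. Hence the second sum is bounded by $Cn^{-1/2}\sum_iN_i(N+1)$. Finally, (S8) gives $\mathcal D\lesssim N+1$. ∎

## III. Construction of the network

**Lemma 2.** In the setting of Lemma 1, for each $0\le k\le n$, some state in $\mathcal N_{k+2}$ has energy at most $E_{\rm sw}+C\tau_K(k)+Cn^{-1/26}$.

*Proof.* Put $\eta=n^{-1/26}$ and $L=\eta^{-6}$. Let $(\kappa_a,w_a)$ be the eigenpairs of $K$, ordered by decreasing $|\kappa_a|$. Let $K'$ have the same eigenvectors, with eigenvalues $\kappa_a'=(1-\eta)\kappa_a$ for $a\le k$ and $\kappa'_a=0$ otherwise. Since $K'^2\preceq K^2$, its rows have norm $\lesssim n^{-1/2}$. Our normalized trial state is

$$u(s)\propto\phi_m(s)\,e^{\min(Q,L)},\qquad Q=\sum_{i<j}K'_{ij}\zeta_i\zeta_j .$$

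By (S1), $Q$ equals $\frac12\sum_{a\le k}\kappa'_a(w_a\cdot\zeta)^2$ plus an affine function of $s$. Also $\log\phi_m$ is affine. So $u$ is computed by $k$ squares, one ReLU and one exponential. Rounding the input weights changes $\log u$ by $O(n^{3/2-p})$, and hence the energy by $O(n^{-1/2})$. We may therefore ignore the rounding.

**Step 1.** We show that the cutoff at $L$ is almost never active. Let $P=|\phi_m|^2$. Under $P$ the $\zeta_i$ are independent and bounded, with mean zero and variance one. Since $\mathbb E_PQ^2\lesssim1$, the normalization of $u$ is bounded below, and $|u|^2\lesssim e^{2L}P$.

Put $v_i=\sum_{j\ne i}K'_{ij}\zeta_j$. Then $|v_i|\lesssim1$, so one spin flip changes $Q$ by at most a constant $C_0$. Call $s$ *bad* if

$$Q>L-C_0,\qquad\text{or}\qquad Q<-C_1L,\qquad\text{or}\qquad \max_iv_i^2>C_1L/n .$$

For a large constant $C_1$, Lemma 6 bounds the $P$-probability of the last two events by $e^{-3L}$.

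For the first event, let $\Pi$ project onto the modes with $|\kappa'_a|>\eta^2$. Its rank is $\lesssim\eta^{-4}$, and $\mathrm{tr}|K'\Pi|\lesssim\eta^{-2}$. Split $Q=Q_1+Q_2$ according to $K'=K'\Pi+K'(1-\Pi)$. The Hanson–Wright inequality gives

$$P(Q_2>\eta L/4)\le2e^{-c\min(\eta^2L^2,\ L/\eta)}\le e^{-3L}.$$

Since $\kappa'_a\le(1-\eta)/2$, we also have $Q_1\le\frac14(1-\eta)\|\Pi\zeta\|^2+C\eta^{-2}$. If $Q>L-C_0$ and $Q_2\le\eta L/4$, it follows that $\|\Pi\zeta\|^2\ge4L(1+\eta/2)$.

Take an $(\eta/20)$-net of the unit sphere in the range of $\Pi$, of size $\exp[O(\eta^{-4}\log\eta^{-1})]$. Some point $w$ of the net then has $w\cdot\zeta\ge\sqrt{4L(1+\eta/3)}$. Each point of the net is $K'z$ with $\|z\|\le\eta^{-2}$, so $\|w\|_\infty\lesssim\eta^{-2}n^{-1/2}$. Bernstein's inequality bounds the probability for each point by $e^{-2L(1+\eta/4)}$.

By a union bound, the bad set has $|u|^2$-probability $\lesssim\exp(-\eta^{-5}/4)$. All quantities below are polynomially bounded, so its contribution is negligible.

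**Step 2.** Write $u=f\phi_m$, and let $\mathbb E_i$ average spin $i$ under $P$. The operator $a_i$ acts as $f\mapsto\mathbb E_i[\zeta_if]$, and $N_i$ acts as $f\mapsto f-\mathbb E_if$. Outside the bad set, $f$ depends on $s_i$ through $e^{\zeta_iv_i}$. There,

$$\frac{a_iu}{u}=v_i+O(L/n),\qquad \frac{N_iu}{u}=\zeta_iv_i+O(L/n).$$

Since $\sum_i\zeta_iv_i=2Q$, we obtain

$$\|(a-v)u\|^2\lesssim L^2/n,\qquad \|Nu\|\lesssim L.\tag{S4}$$

**Step 3.** Fix $a$, and write $w=w_a$ and $t=w\cdot\zeta$. Under $|u|^2$, the mean of $\zeta_i$ given the other spins is $2v_i+O(L/n)$ outside the bad set. The variable $t-w_i\zeta_i$ does not depend on $s_i$. Hence

$$\langle t^2\rangle=\sum_iw_i^2\langle\zeta_i^2\rangle+\sum_iw_i\langle(t-w_i\zeta_i)\zeta_i\rangle=2\langle t\,(w\cdot v)\rangle+O\big(1+Ln^{-1/2}\langle|t|\rangle\big).$$

Now $w\cdot v=\kappa'_at-\sum_iw_iK'_{ii}\zeta_i$. By (S8) and (S4), the last sum has second moment $\lesssim L/n$, and $\langle t^2\rangle\lesssim L$. As $L^{3/2}\le n^{1/2}$, we conclude that $(1-2\kappa_a')\langle t^2\rangle\lesssim1$.

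Thus $\langle t^2\rangle\lesssim1/\eta$ for $a\le k$, and $\langle t^2\rangle\lesssim1$ for $a>k$. Summing over the modes,

$$\|(K-K')\zeta\,u\|^2\lesssim\eta+\tau_K(k).$$

We have $D=(a-v)-(K-K')\zeta-\mathrm{diag}(K')\zeta$. The last term contributes at most $C\sum_i(K'_{ii})^2\lesssim n^{-1}+\|K-K'\|_F^2$. Altogether, $\langle\mathcal D\rangle\lesssim\tau_K(k)+\eta$. Finally, $|\langle V\rangle|\lesssim L^2n^{-1/2}=\eta$ by (S4). ∎

## IV. Localization lemma

**Lemma 3.** Let $H$ obey (2) and (3), and put $\rho=n^{\delta/64}$. Let $\Psi$ be normalized, with $\langle H\rangle_\Psi\le E_0+1$. Then there exist:

- a Hamiltonian $H'\ge H$ that obeys (2) and (3), up to an additive constant and with a larger constant in place of $M$, and has $\|J'-J\|_F\lesssim\rho^{-4}$;
- a normalized state $\psi$, equal to $\Psi$ times a function of $Us$, where $nU$ is an integer matrix with $O(1)$ rows and entries $O(\sqrt n)$.

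With $N$, $\mathcal D$ and $E_{\rm sw}$ defined by Lemma 1 for $H'$, they satisfy

$$\langle N\rangle_\psi\lesssim\rho^6,\qquad \langle H\rangle_\Psi\ge E_{\rm sw}+c\langle\mathcal D\rangle_\psi-C\rho^{-2}.$$

*Proof.* **Step 1.** Let $\theta=1/(9M)$. Since $\|J\|_F\le M$, only $O(1)$ eigenvalues of $J$ exceed $\theta$ in modulus. By (3), their unit eigenvectors have entries $\lesssim n^{-1/2}$. Round these entries to multiples of $1/n$, and take the resulting vectors as the rows of $U$.

Then $J=U^T\Delta U+F$, where $\Delta$ is diagonal and $\|\Delta\|\le M$. The remainder satisfies $\|F\|\le2\theta$, $\|F\|_F\lesssim1$ and $\sum_i|F_{ii}|\lesssim1$. For any reference state $\phi_m$, Eq. (S9) gives

$$\xi^TJ\xi\le M\|U\xi\|^2+N/M+C.$$

For $\|y\|\lesssim\sqrt n$ and $0\le g\le M$, set $H_g=H+g\|UZ-y\|^2$. Up to a constant, this is again of the form (2) and obeys (3) with a larger constant. Its coupling matrix is $J$ minus the off-diagonal part of $2gU^TU$. Let $\mathcal E_g$ be its product-state energy. Applying (S2) at a minimizer of $\mathcal E_g$, and using $\omega_i\ge1/M$, we get

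$$H_g\ge\min\mathcal E_g+N/M+(g-M/2)\|U\xi\|^2-C.\tag{S5}$$

**Step 2.** Let $\chi(t)=\prod_a\rho^{-1/2}\cos(\pi t_a/2\rho)$ on the cube $|t_a|\le\rho$, and let $\chi=0$ elsewhere. Then $\int\chi^2=1$ and $\int|\nabla\chi|^2\lesssim\rho^{-2}$. Put $\Psi_y(s)=\chi(Us-y)\Psi(s)$.

Integration over $y$ preserves the norm and all diagonal expectations. It multiplies $\langle X_i\rangle$ by

$$1-\tfrac12\|\chi-\chi(\cdot+2Ue_i)\|_{L^2}^2=1-O(n^{-1}\rho^{-2}).$$

Hence for some $y$, the normalized state $\psi\propto\Psi_y$ has $\langle H\rangle_\psi\le\langle H\rangle_\Psi+C\rho^{-2}$. On its support $\|Us-y\|\lesssim\rho$, and in particular $\|y\|\lesssim\sqrt n$.

Take $H'=H_g$ with $g=\rho^{-4}$, so that $\langle H'\rangle_\psi\le\langle H\rangle_\Psi+C\rho^{-2}$. Let $m$ minimize $\mathcal E_g$. Using (S5) for $H_M$,

$$E_0+g\|Um-y\|^2\le\mathcal E_g(m)\le\min\mathcal E_M\le\langle H_M\rangle_\psi+C\le E_0+C\rho^2.$$

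Therefore $\|U\xi\|^2\lesssim\rho^6$ on the support of $\psi$. Equation (S5) for $H'$ now gives $\langle N\rangle_\psi\lesssim\rho^6$.

**Step 3.** For a small constant $c\in(0,1)$, consider

$$\mathcal O=H'-E_{\rm sw}-c\,\mathcal D+\rho^{-14}\|U\xi\|^4 .$$

The last term has expectation $\lesssim\rho^{-2}$ in $\psi$. It thus suffices to prove $\mathcal O\ge-C\rho^{-2}$. Lemma 1 and (S5) give two lower bounds:

$$\mathcal O\ge-Cn^{-1/2}(N+1)^2,\qquad \mathcal O\ge N/2M-C\rho^{14}.$$

Let $N_*=\rho^{15}$. On states with $N\le2N_*$, the first bound is at least $-C\rho^{-2}$. On states with $N\ge N_*$, the second is nonnegative.

Let $\vartheta(t)$ equal $0$ for $t\le N_*$ and $\pi/2$ for $t\ge2N_*$, with linear interpolation in between. Then

$$\cos\vartheta(N)\,\mathcal O\cos\vartheta(N)+\sin\vartheta(N)\,\mathcal O\sin\vartheta(N)\ge-C\rho^{-2}.$$

Between the sectors $N=j$ and $N=l$, the operator $\mathcal O$ differs from the left side by $[1-\cos(\vartheta(j)-\vartheta(l))]\,\mathcal O_{jl}$. This vanishes unless $|j-l|\le4$ and $j,l\le2N_*+4$. In that range the prefactor is $\lesssim N_*^{-2}$, and Lemma 5 gives $\|\mathcal O_{jl}\|\lesssim N_*+\rho^{-14}N_*^2$. The difference is banded, so its norm is $\lesssim\rho^{-14}$. ∎

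## V. Feature variance lemma

**Lemma 4.** In the setting of Lemma 1, let $\psi=\mathcal G(Ws)$ be normalized. Suppose that each $T_A=W_As_A$ takes at most $e^R$ values, where $R\lesssim k\log n$ and $1\le k\le n^{1-\delta}$. If $\langle N\rangle\lesssim n^{\delta/8}$, then

$$\langle\mathcal D\rangle\ge c\,\tau_K(Ck)-Cn^{-\delta/8}.$$

*Proof.* The spins are drawn from $|\psi|^2$, and $S$ denotes Shannon entropy. Write $T=Ws$. Given $T$ and the spins outside $A$, the configuration $s_A$ is uniform among the solutions of $W_As_A=T_A$. Conditioning on $(T,s_{\bar A})$ therefore has the same effect on $s_A$ as conditioning on $T_A$.

**Step 1.** We first find a scale at which the spins are nearly uncorrelated given the features. Let $A$ contain each site independently with probability $q$, and put $f(q)=\mathbb E\,S(s_A|T,s_{\bar A})$. Differentiating this polynomial and using the chain rule gives

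$$f'(q)=\sum_i\mathbb E\big[S(s_i|T_A)\,\big|\,i\in A\big],\qquad f''(q)=\sum_{i\ne j}\mathbb E\big[I(s_i:s_j|T_A)\,\big|\,i,j\in A\big].$$

So $f$ is convex, $f(0)=0$, and $f'\le S_1:=\sum_iS(s_i)$.

Given the other spins $s_{-i}$, spin $i$ is in a pure state. Its mean squared trace distance from $|0\rangle_i$ is $\langle N_i\rangle$. Both $Z$ outcomes have probability $\gtrsim1$ in $|0\rangle_i$. Bounding relative entropy by the $\chi^2$ divergence thus gives $I(s_i:s_{-i})\lesssim\langle N_i\rangle$.

Also $S(s_A|T_A)\ge S(s_A)-R\ge\sum_{i\in A}S(s_i|s_{-i})-R$. Hence

$$f(q)\ge q\,(S_1-C\langle N\rangle)-R.\tag{S6}$$

Put $q_2=n^{-\delta/4}$. By (S6),

$$\int_0^{q_2}q^2f''(q)\,\frac{dq}{q}=q_2f'(q_2)-f(q_2)\lesssim k\log n .$$

The interval $[n^{-\delta/2},q_2]$ has logarithmic length $\frac\delta4\log n$. It therefore contains a $q$ with $q^2f''(q)\lesssim k$, which we now fix. By convexity and (S6),

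$$\sum_i\mathbb E\big[I(s_i:T_A)\,\big|\,i\in A\big]=S_1-f'(q)\lesssim\langle N\rangle+R/q\lesssim n^{1-\delta/8}.\tag{S7}$$

**Step 2.** Define the positive semidefinite $n\times n$ matrix $\Gamma=q^{-1}\,\mathbb E\,\mathrm{Cov}(s_A|T_A)$, where the covariance is padded with zeros outside $A$. Pinsker's and Jensen's inequalities give

$$\sum_{i\ne j}\Gamma_{ij}^2\le2q^2f''(q)\lesssim k,\qquad \Gamma_{ii}\ge\mathrm{Var}(s_i)-2\,\mathbb E\big[I(s_i:T_A)\,\big|\,i\in A\big].$$

Moreover, $\mathrm{Var}(s_i)\ge x_i^2-4\langle N_i\rangle^{1/2}$. By (S7), there is a constant $c_0>0$ such that $\Gamma_{ii}\ge c_0$ for all but $O(n^{1-\delta/8})$ sites.

Let $\Pi_0$ be the coordinate projector onto the exceptional sites. The matrix $\Gamma+c_0\Pi_0$ is positive semidefinite, and its diagonal entries are at least $c_0$. Its off-diagonal part has squared Frobenius norm $\lesssim k$. So at most $Ck$ of its eigenvalues lie below $c_0/2$.

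Let $\Theta=Kx^{-1}$. Its columns have squared norm $\lesssim1/n$, and $\tau_\Theta\ge\tau_K$. It follows that

$$\mathrm{tr}\,\Theta\Gamma\Theta^T\ge\tfrac12c_0\,\tau_K(Ck)-Cn^{-\delta/8}.$$

**Step 3.** The value $(a_i\psi)(s)$ is a combination of $\mathcal G(T)$ and $\mathcal G(T-2s_iWe_i)$, with coefficients that depend only on $s_i$. Writing $\Theta_i$ for row $i$ of $\Theta$, we obtain

$$\|D_i\psi\|^2\ge\mathbb E\left|\frac{a_i\psi}{\psi}-\Theta_i\cdot(s-m)\right|^2\ge\mathbb E\,\mathrm{Var}(\Theta_i\cdot s\,|\,T,s_i).$$

Assign the sites independently to $r=\lfloor1/q\rfloor$ disjoint classes, with probability $q$ for each class, and otherwise leave them unassigned. Condition further on $T_A$ for every class $A$, on the unassigned spins, and on all spins in the class containing $i$. This can only decrease the mean variance. The remaining classes are then independent, so

$$\|D_i\psi\|^2\ge r\,\mathbb E\big[\mathbf 1_{i\notin A}\,Y_i\big]=rq\Big(\Theta_i\Gamma\Theta_i^T-\mathbb E[Y_i\,|\,i\in A]\Big),$$

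where $Y_i=\mathrm{Var}\big(\sum_{j\in A}\Theta_{ij}s_j\,\big|\,T_A\big)$.

By (S8), $\mathbb E[Y_i\,|\,i\in A]\lesssim(q\|\Theta_i\|^2+\Theta_{ii}^2)(\langle N\rangle+1)$. These terms sum to $O(n^{-\delta/8})$. Since $rq\in[\frac12,1]$, summing over $i$ and applying Step 2 proves the lemma. ∎

## VI. Proof of the scaling law

*Proof of Theorem 1.* For the upper bound, we may assume $k\le n$. Apply Lemma 3 to a ground state, with $\delta=1$. This gives $H'\ge H$ with $E_{\rm sw}\le E_0+Cn^{-1/32}$. Lemma 2 for $H'$ then gives a state in $\mathcal N_{k+2}$ with

$$\langle H\rangle\le\langle H'\rangle\le E_0+C\tau^*_{J'}(k)+Cn^{-1/32}.$$

The function $F\mapsto\tau_F(k)^{1/2}$ is 1-Lipschitz in Frobenius norm, so we may replace $J'$ by $J$. This proves (5).

For the lower bound, let $\Psi\in\mathcal N_k$. Since $\tau_J\le M^2$, we may assume its energy error is at most one. Apply Lemma 3 to $\Psi$. Lemma 2 for $H'$, with all $n$ modes kept, shows that $E_0\le E_{\rm sw}+Cn^{-1/26}$. Hence

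$$\langle H\rangle_\Psi-E_0\ge c\langle\mathcal D\rangle_\psi-Cn^{-\delta/32}.$$

The state $\psi$ depends on $k+O(1)$ features with polynomially bounded integer weights. It also has $\langle N\rangle_\psi\lesssim\rho^6\le n^{\delta/8}$, so Lemma 4 applies. Combining it with $\tau_K(j)\gtrsim\tau_{J'}(2j)$, and replacing $J'$ by $J$ as before, proves (4). ∎

*Proof of the Corollary.* Condition (3) holds because $2\alpha<d$. We use a classical result [14]: for $0<\alpha<d$, the integral operator with kernel $|r-r'|^{-\alpha}$ on $[0,1]^d$ has $a$th eigenvalue of exact order $a^{\alpha/d-1}$. Its tail is thus of order $k^{-(1-2\alpha/d)}$.

The matrix $J$ has the same nonzero spectrum as the step kernel with values $nJ_{ij}$ on pairs of grid cells. Let $\ell=n^{-1/d}$ be the grid spacing. Pairs within distance $\sqrt\ell$ contribute $O(\ell^{(d-2\alpha)/2})$ to the squared $L^2$ norm of either kernel. Elsewhere the two kernels agree to relative error $O(\sqrt\ell)$.

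The square roots of the two tails therefore differ by an inverse power of $n$. Theorem 1 gives the claim for sufficiently small $\gamma$. ∎

## VII. Proof of the threshold for finite-range Hamiltonians

Part (a) adapts the measurement method of Brandão and Harrow [15]. Part (b) combines the classical product tree for elementary symmetric functions [16] with the idea of mass production [17]. Constants may now depend on $d$ and on the range of $H$.

*Proof of Theorem 2(a).* By (1), the Schmidt rank across every cut is at most $e^R$. We may assume $R<n$. Measure each spin with a fixed informationally complete measurement, obtaining outcomes $Y_i$. By data processing, $I(Y_A:Y_{\bar A})\le2R$ for every $A$.

Let $A$ contain each site independently with probability $q$. The function $f(q)=\mathbb E\,S(Y_A)$ is concave, with $f(0)=0$. Therefore

$$\mathbb E\Big[\sum_{i\notin A}S(Y_i|Y_A)-S(Y_{\bar A}|Y_A)\Big]=(1-q)f'(q)+f(q)-f(1)\le\frac{f(q)+f(1-q)-f(1)}{q}\le\frac{2R}{q}.$$

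The left side is the mean relative entropy between the conditional law of $Y_{\bar A}$ and the product of its marginals.

Given $Y_A$, compare the state of $\bar A$ with the product of its one-site marginals, extended by any product state on $A$. The terms $H_v$ that avoid $A$ split into $O(1)$ families with disjoint supports. In each family, use superadditivity of relative entropy against a product law, then Pinsker's inequality and informational completeness. The mean total energy difference for these terms is $O(\sqrt{nR/q})$.

Measuring $A$ does not change the mean of the terms that avoid $A$. The remaining terms contribute $O(qn)$ on average. Hence $\langle H\rangle\ge E_{\rm prod}-C\big(qn+\sqrt{nR/q}\big)$, and we take $q=(R/n)^{1/3}$. ∎

*Proof of Theorem 2(b).* **Step 1.** Tile the box by cubes of $\ell$ spins, leaving $o(n)$ spins over. The product of the ground states of the cubes has energy at most $E_0+O(n\ell^{-1/d})+o(n)$.

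Replace each cube state by a nearby point of a fixed finite $(1/\ell)$-net of states with nonzero amplitudes. Call this point the *type* of the cube. The replacement costs energy $O(n/\ell)$, and the number of types does not depend on $n$.

Let $\Lambda=2^\ell$. Encode the configuration of cube $b$ as an integer $z_b\in\{0,\dots,\Lambda-1\}$, which is affine in the spins. By interpolation, the log-amplitude of a cube is a complex polynomial in $z_b$ of degree less than $\Lambda$.

Group cubes of equal type into batches of $\Lambda^2$, padding the last batch of each type with zeros. The log-amplitude of a batch is then an affine function of the power sums $\sum_bz_b^j$ for $1\le j<\Lambda$.

**Step 2.** Compute $\prod_b(1-z_bt)$ over a batch along a binary tree, discarding powers of $t$ above $t^\Lambda$. Two polynomials of degree at most $j$ with constant term one can be multiplied using $2j$ scalar multiplications. Indeed, evaluation at fixed points and interpolation are affine maps, and need no nodes.

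Each of the first $\ell$ levels of the tree costs $\Lambda^2$ multiplications. The remaining $\Lambda-1$ products cost at most $2\Lambda$ each. Newton's identities then give the power sums with at most $\Lambda^2$ further multiplications. The total is at most $\ell+3$ per cube.

A multiplication takes two squares, since $4uv=(u+v)^2-(u-v)^2$. The network thus has at most $(2+6/\ell)n+O_\ell(1)$ nodes. This count includes one node that multiplies the phase by $i$ and one that exponentiates.

**Step 3.** Choose $t_0$ with $\sigma''(t_0)\ne0$. As $\eta\to0$,

$$\frac{2\,[\sigma(t_0+\eta t)-\sigma(t_0)-\eta\sigma'(t_0)t]}{\eta^2\sigma''(t_0)}\longrightarrow t^2$$

uniformly on compact sets. So one $\sigma$ node and a skip connection can replace each square. Choose $\eta$, independently of $n$, so that the log-amplitude of every batch changes by at most $1/\ell$. For large $n$, rounding the input weights adds at most another $1/\ell$.

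The state remains a product over batches, and each factor changes by $O(1/\ell)$ in norm. The energy therefore changes by $O(n/\ell)$. Taking $\ell$ large in terms of $\epsilon$ completes the proof. ∎

## VIII. Other lemmas

**Lemma 5.** For any $m\in(-1,1)^n$, any normalized $\psi$, and any real matrix $F$ with $n$ columns,

$$\|F\xi\,\psi\|^2\le4\|F\|^2\langle N\rangle+2\|F\|_F^2.\tag{S8}$$

If $F$ is symmetric, then

$$|\langle\xi^TF\xi\rangle|\le4\|F\|\langle N\rangle+3\|F\|_F\langle N\rangle^{1/2}+\sum_i|F_{ii}|.\tag{S9}$$

*Proof.* Put $B_i=x_ia_i-m_iN_i$. Then $\xi_i=B_i+B_i^\dagger$, $B_i^\dagger B_i=N_i$ and $\|[B_i,B_i^\dagger]\|\le1$. Thus $\|FB\psi\|^2\le\|F\|^2\langle N\rangle$. Commuting the operators gives $\|FB^\dagger\psi\|^2\le\|FB\psi\|^2+\|F\|_F^2$. These two bounds imply (S8).

For symmetric $F$,

$$\xi^TF\xi=\sum_i\Big((F\xi)_iB_i+B_i^\dagger(F\xi)_i+F_{ii}[B_i,B_i^\dagger]\Big).$$

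Cauchy–Schwarz and (S8) give (S9). ∎

**Lemma 6.** (Hoeffding, Bernstein and Hanson–Wright inequalities [18].) Let $\zeta_i$ be independent, with mean zero, variance one and $|\zeta_i|\le\beta$. Let $w$ be a real unit vector, and let $F$ be a real matrix with zero diagonal. For $t>0$,

$$P(w\cdot\zeta\ge t)\le e^{-t^2/2\beta^2},\qquad P(w\cdot\zeta\ge t)\le\exp\left(-\frac{t^2/2}{1+\beta\|w\|_\infty t/3}\right),$$

$$P(|\zeta^TF\zeta|\ge t)\le2\exp\left[-c\min\left(\frac{t^2}{\|F\|_F^2},\frac{t}{\|F\|}\right)\right],$$

where $c>0$ depends only on $\beta$.
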